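\documentclass[12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\title[Far from all perturbed affine maximizers]{Incentive compatible outcome functions can be far from all perturbed affine maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\agr}{agr}

\begin{document}

\begin{abstract}
Lin and Tran showed that a two-player incentive compatible (IC) outcome function on a finite type space becomes an affine maximizer once the types of one player are replaced. We show that natural extensions of this theorem fail even approximately. With $m$ outcomes, we construct strictly IC outcome functions that agree with every affine maximizer on every admissible replacement type space on at most an $m^{-1+o(1)}$ fraction of the profiles. The exponent is optimal, since a constant function achieves $1/m$. Three players suffice if the replacement must preserve the IC outcome functions of one player, and two suffice if it must preserve all IC outcome functions. Four suffice if the replacement is arbitrary and the affine maximizer has no ties. When all $n$ players are single-crossing for one common order of the outcomes, the optimal exponent for tie-free affine maximizers on arbitrary replacements is $-(n-2)/(n-1)$.
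\end{abstract}

\maketitle

\section{Introduction}

A mechanism chooses one of $m$ outcomes from the reports of $n$ players and charges each of them a price. What a player knows privately is her \emph{type}, the vector in $\R^m$ of her values for the outcomes. The rule that chooses the outcome is \emph{incentive compatible} (IC) if some prices make truthful reporting a dominant strategy. The standard examples are the \emph{affine maximizers}, which maximize a weighted sum of the reported values plus a constant for each outcome. This paper asks how much of an arbitrary IC outcome function an affine maximizer can reproduce.

Throughout, mechanisms are deterministic and type spaces $\calT=\calT^1\times\dots\times\calT^n$ are finite. We regard an outcome function as a table with one entry for each profile of types. The same table can then be read on any other type space $\calS$ with the same numbers of types. We write $\IC(\calT)$ for the set of tables that are IC on $\calT$.

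Roberts \cite{Roberts} proved that when types are unrestricted, every IC outcome function that is onto three or more outcomes is an affine maximizer, with zero weights allowed. His theorem has been extended to several other domains \cite{CMT,JMM,MishraSen}. It fails on finite type spaces, where incentive compatibility is described by tropical hyperplane arrangements \cite{CrowellTran}; see \cite{JKS} for the related geometry of auctions. Lin and Tran \cite{LinTran} therefore posed the \emph{perturbed Roberts' problem}: given $g\in\IC(\calT)$, find a type space $\calS$ that resembles $\calT$ and on which $g$ is an affine maximizer. For two players they solved it with $\calS^1=\calT^1$ \cite[Theorem 1.1]{LinTran}. They also showed that there may be no solution for three players under the constraint $\IC(\calS^1)=\IC(\calT^1)$, or for two players under the constraint $\IC(\calS)=\IC(\calT)$ \cite[Theorem 1.2(i),(ii)]{LinTran}.

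One of their motivations was to measure how well affine maximizers approximate IC outcome functions. Their counterexamples do not settle this, because they only force an error at one profile out of eight and one out of four, respectively. Define the \emph{agreement} $\agr(g,h)$ to be the fraction of profiles at which $g$ and $h$ choose the same outcome. For every $g$, some constant function has agreement at least $1/m$, and constants are affine maximizers on $\calT$ itself. One might hope that the freedom to rewrite the types gives much more, perhaps a fixed fraction of all profiles. Our main result is that it can give almost nothing.

Ties need some care, since on the zero type space every table is both IC and an affine maximizer. We call an outcome function \emph{strictly IC} if, for suitable prices, every misreport that changes the outcome is strictly harmful. We call an affine maximizer \emph{strict} if its maximum is attained only once at every profile. This covers tie-breaking by a fixed order of the outcomes. Affine maximizers not called strict may break ties in any way.

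\begin{theorem}[Constants are almost optimal]\label{thm:main}
There is an absolute constant $C$ such that the following holds for all sufficiently large $m$. In each case below, there are a finite type space $\calT$ with $n$ players and $m$ outcomes and a strictly IC outcome function $g$ on $\calT$ such that
\[
\agr(g,h)\le \frac{\exp\big(C\sqrt{\ln m\,\ln\ln m}\,\big)}{m}
\]
for every $h$ of the stated kind.
\begin{enumerate}
\item[(i)] $n\ge3$, and $h$ is an affine maximizer on some $\calS$ with $\IC(\calS^1)=\IC(\calT^1)$.
\item[(ii)] $n\ge2$, and $h$ is an affine maximizer on some $\calS$ with $\IC(\calS)=\IC(\calT)$.
\item[(iii)] $n\ge4$, and $h$ is a strict affine maximizer on an arbitrary $\calS$.
\end{enumerate}
The same $g$ works for every type space sufficiently close to $\calT$.
\end{theorem}

Cases (i) and (ii) are the two settings of Lin and Tran. They lower the bounds $7/8$ and $3/4$ that follow from \cite{LinTran} to $m^{-1+o(1)}$, where the exponent is optimal. We know of no earlier bound for strictly IC outcome functions in these settings that tends to zero. The numbers of players in (i) and (ii) are also optimal, since with one player fewer the agreement can always be made $1$. Case (iii) shows that with four players the obstruction remains when $\calS$ need not resemble $\calT$ at all.

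The theorem also limits optimization over affine maximizers. For any nonnegative objective depending on the profile and the outcome, the best constant earns in expectation at least $1/m$ of the optimum. Take independent uniform types and the objective that rewards choosing the same outcome as $g$. Then no affine maximizer covered by Theorem \ref{thm:main} earns more than $m^{-1+o(1)}$ of what an IC outcome function earns. Unlike the welfare lower bounds in \cite{DobzinskiNisan,PSS}, this involves no limit on computation or communication.

For three players and arbitrary $\calS$ we prove a weaker bound. We do not know the optimal exponent in this case.

\begin{theorem}[Three players, no constraint]\label{thm:three}
There is an absolute constant $C$ such that, for all sufficiently large $m$, some strictly IC outcome function $g$ on a finite type space with three players and $m$ outcomes satisfies
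\[
\agr(g,h)\le m^{-2/3}\exp\big(C\sqrt{\ln m\,\ln\ln m}\,\big)
\]
for every strict affine maximizer $h$ on every $\calS$.
\end{theorem}

These constructions use players who order the outcomes differently. Our last theorem shows that with a common order the answer changes. Call $\calT$ \emph{ordered} if the types of each player can be ordered so that her value for $a$ minus her value for $b$ is strictly increasing in her type, for all outcomes $a>b$ in $\{1,\dots,m\}$. This is the usual single-crossing condition.

\begin{theorem}[Ordered type spaces]\label{thm:ordered}
For each $n\ge3$ there are constants $c_n,C_n>0$ with the following properties.
\begin{enumerate}
\item[(i)] For every IC outcome function $g$ on a finite ordered type space $\calT$ with $n$ players and $m$ outcomes, there is a strict affine maximizer $h$ on some $\calS$ with $\calS^1=\calT^1$ such that
\[
\agr(g,h)\ge c_n\, m^{-\frac{n-2}{n-1}}.
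\]
\item[(ii)] For all sufficiently large $m$, there are such $\calT$ and $g$ for which every strict affine maximizer $h$ on every $\calS$ satisfies
\[
\agr(g,h)\le m^{-\frac{n-2}{n-1}}\exp\big(C_n\sqrt{\ln m}\,\big).
\]
\end{enumerate}
\end{theorem}

The exponent vanishes at $n=2$, in accordance with the theorem of Lin and Tran, whose argument we use in the proof of (i).

In our constructions, types and outcomes are strings of digits, and each digit of the outcome is masked by a random table. Incentive compatibility allows a table to depend on the digits that each player regards as more significant. When players read their digits in opposite directions, every table is large. We then compare the size of a table with the number of sign patterns available to an affine maximizer, as in the counting arguments of Alon, Frankl and R\"odl \cite{AFR}. Counting alone loses too much, because the profiles of agreement may concentrate on few entries of a table. We control this by deleting outcomes at random, since a maximizer that is not deleted remains a maximizer. This use of sampling is in the spirit of Clarkson and Shor \cite{ClarksonShor}. Finally, to exploit the constraint $\IC(\calS^i)=\IC(\calT^i)$, we add types that serve as a ruler, adapting the standard sequences of measurement theory \cite{KLST}.

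Section \ref{sec:background} gives definitions and two standard estimates. Section \ref{sec:types} contains the construction and the main technical results. The theorems are proved in Section \ref{sec:proofs}, and Section \ref{sec:summary} lists what remains open.

\vskip12pt\noindent
\textbf{Notation.} We write $[m]=\{1,\dots,m\}$. The types of player $i$ are indexed by a finite set $X^i$ and form the rows of her \emph{type matrix} $T^i\in\R^{X^i\times[m]}$. Rows may repeat. A second type space $\calS$ has matrices $S^i$ with the same index sets. A \emph{profile} is an element $x=(x^1,\dots,x^n)$ of $X=X^1\times\dots\times X^n$. A probability or expectation over a finite set refers to the uniform distribution.

\section{Background}\label{sec:background}

\subsection{Background on mechanism design}

We use the description of incentive compatibility by prices; see \cite[Section 3]{LinTran}. An outcome function $g:X\to[m]$ is IC on $\calT$ if for every player $i$ and every choice $x^{-i}$ of the other types there is $p\in\R^m$ with
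\begin{equation}\label{eqn:ic}
g(x^i,x^{-i})\in\arg\max_{a\in[m]}\big(T^i_{x^i,a}-p_a\big)\qquad\text{for all }x^i\in X^i.
\end{equation}
It is strictly IC if the prices can be chosen so that all these maximizers are unique. This property survives small changes of $\calT$. Any outcome can be excluded from \eqref{eqn:ic} by giving it a prohibitive price.

An outcome function $h$ is an affine maximizer on $\calS$ if there are $\alpha_1,\dots,\alpha_n>0$ and $\gamma\in\R^m$ with
\begin{equation}\label{eqn:am}
h(x)\in\arg\max_{a\in[m]}\Big(\gamma_a+\sum_{i=1}^n\alpha_iS^i_{x^i,a}\Big)\qquad\text{for all }x\in X.
\end{equation}
It is strict if $\alpha$ and $\gamma$ can be chosen so that the maximizer is always unique.

\begin{example}[The argument of Lin and Tran]\label{exa:LT}
Let $n=2$, and let $p(x^2)$ be the prices in \eqref{eqn:ic} that player $1$ faces when player $2$ reports $x^2$. Put $S^1=T^1$ and $S^2_{x^2,a}=-p_a(x^2)$. Then \eqref{eqn:ic} becomes \eqref{eqn:am}, so $g$ is an affine maximizer on $\calS$. If $g$ is strictly IC, this gives a strict affine maximizer.
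\end{example}

\subsection{Two standard estimates}

Let $Z$ be a sum of independent random variables with values in $[0,1]$. Since $2^z\le1+z$ on $[0,1]$, we have $\E2^Z\le e^{\E Z}\le2^{2\E Z}$. Markov's inequality gives the Chernoff bound
\begin{equation}\label{eqn:chernoff}
\Pr[Z\ge2\E Z+\sigma]\le2^{-\sigma}\qquad(\sigma\ge0).
\end{equation}

\begin{lemma}\label{lem:patterns}
Let $\phi_1,\dots,\phi_N$ be linear forms on $\R^v$. As $z$ ranges over $\R^v$, the set $\{l:\phi_l(z)>0\}$ takes at most $(N+1)^v$ values.
\end{lemma}

\begin{proof}
Any $v+1$ of the forms satisfy a relation $\sum c_l\phi_l=0$ with some $c_l>0$. At no point are the positive forms among them exactly those with $c_l>0$. So the family shatters no set of size $v+1$. By the Sauer--Shelah lemma \cite{Sauer}, such a family has at most $\sum_{l\le v}\binom Nl\le(N+1)^v$ members.
\end{proof}

\section{Type spaces and incentive compatible outcome functions}\label{sec:types}

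This section has two main results. Proposition \ref{prop:ruler} gives single-player type spaces that are almost determined by their IC outcome functions. Proposition \ref{prop:core} gives outcome functions that affine maximizers cannot predict when some players' types are prescribed and the remaining types are free.

\subsection{Single-player case}

The first lemma is classical; see \cite{Rochet}.

\begin{lemma}\label{lem:monotone}
Suppose the rows and columns of $T$ are linearly ordered, and $T_{x,a}-T_{x,b}$ is strictly increasing in $x$ whenever $a>b$. Then every IC outcome function is nondecreasing, and every nondecreasing outcome function is strictly IC.
\end{lemma}

\begin{proof}
If $f$ is IC with $f(x)=a$ and $f(x')=b$, then \eqref{eqn:ic} gives
\begin{equation}\label{eqn:wmon}
T_{x,a}-T_{x,b}\ge p_a-p_b\ge T_{x',a}-T_{x',b}.
\end{equation}
This is impossible when $x<x'$ and $a>b$.

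Conversely, let $f$ be nondecreasing with range $a_1<\dots<a_k$. Choose $p_{a_{l+1}}-p_{a_l}$ strictly between the values of $T_{x,a_{l+1}}-T_{x,a_l}$ at the last $x$ with $f(x)=a_l$ and at the first $x$ with $f(x)=a_{l+1}$. Give all other outcomes prohibitive prices. Along $a_1,\dots,a_k$, the profit of type $x$ strictly increases up to $f(x)$ and strictly decreases afterwards.
\end{proof}

\begin{definition}
A matrix $S$ \emph{respects} a matrix $T$ of the same shape if, for all rows $x,x'$ and columns $a,b$,
\[
T_{x,a}-T_{x,b}<T_{x',a}-T_{x',b}\quad\Longrightarrow\quad S_{x,a}-S_{x,b}<S_{x',a}-S_{x',b}.
\]
\end{definition}

The next lemma is contained in \cite[Theorem 3.4]{LinTran}. We include the short proof.

\begin{lemma}\label{lem:respect}
If two single-player type spaces satisfy $\IC(\calS)=\IC(\calT)$, then $S$ respects $T$.
\end{lemma}

\begin{proof}
Suppose the implication fails at $x,x',a,b$. Set $p_a=S_{x,a}-S_{x,b}$ and $p_b=0$, and make the other prices prohibitive. These prices support some $f\in\IC(\calS)$ with $f(x)=a$ and $f(x')=b$. By \eqref{eqn:wmon}, $f\notin\IC(\calT)$.
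\end{proof}

Let $\Omega$ be a set of at least three outcomes, let $o\in\Omega$, and let $Q$ be a positive integer. Put
\[
w=10Q+1,\qquad N=10(w+10),\qquad L=(Q+1)(N+10).
\]
The \emph{ruler} for $(\Omega,o,Q)$ is the set of $t\in\Z^\Omega$ with $t_o=0$ and $|t_a|\le L+1$ for all $a$.

\begin{proposition}\label{prop:ruler}
Let the set of rows of $T$ be the ruler, with repetitions allowed, and let $S$ respect $T$. Then there are $\alpha>0$ and $\gamma\in\R^\Omega$ such that
\[
|S_{x,a}-S_{x,o}-\alpha k-\gamma_a|\le\alpha/10
\]
whenever $T_{x,a}=kN$ with $k\in\{0,\dots,Q\}$.
\end{proposition}

\begin{proof}
Subtract a constant from each row so that $S_{x,o}=0$. For $a\ne o$ and each integer $u\in[-L,L]$, choose a row $x$ with $T_{x,a}=u$ and put $f_a(u)=S_{x,a}$. Comparing columns $a$ and $o$ shows that $T_{x,a}<T_{x',a}$ implies $S_{x,a}<S_{x',a}$. In particular, $f_a$ is strictly increasing. For $-L\le u<u+l\le L$, call $f_a(u+l)-f_a(u)$ an \emph{$l$-increment} of $f_a$.

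Let $a,b,o$ be distinct. Consider an $(l+5)$-increment of $f_a$ starting at $u$ and an $l$-increment of $f_b$ starting at $v$. The ruler has rows $x,x'$ with
\[
(T_{x,a},T_{x,b})=(u+1,v-1),\qquad (T_{x',a},T_{x',b})=(u+l+4,v+l+1).
\]
The difference between the two columns is larger by $1$ at $x'$ than at $x$. Therefore
\[
f_a(u+l+5)-f_a(u)>S_{x',a}-S_{x,a}>S_{x',b}-S_{x,b}>f_b(v+l)-f_b(v).
\]
It follows that every $(l+10)$-increment of any $f_a$ exceeds every $l$-increment of any $f_b$. For $a\ne b$ we use the display and monotonicity. For $a=b$ we use the display twice, through a third outcome.

Fix $b\ne o$ and put $\alpha=f_b(N)-f_b(0)$. All $(N+10)$-increments exceed $\alpha$, and all $(N-10)$-increments are less than $\alpha$. As $\alpha$ is a sum of ten $(w+10)$-increments, all $w$-increments are less than $\alpha/10$. If $a\ne o$ and $T_{x,a}=kN$ with $0\le k\le Q$, then
\begin{align*}
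S_{x,a}&<f_a(kN+1)\le f_a\big(k(N-10)+w\big)\le f_a(0)+k\alpha+\alpha/10,\\
S_{x,a}&>f_a(kN-1)\ge f_a\big(k(N+10)-w\big)\ge f_a(0)+k\alpha-\alpha/10.
\end{align*}
Take $\gamma_a=f_a(0)$ and $\gamma_o=0$.
\end{proof}

\subsection{Multi-player case}\label{sec:multi}

Fix $n\in\{2,3,4\}$ and integers $B,d\ge2$. Every player has the index set $X_0=\{0,\dots,B-1\}^d$, of size $r=B^d$. Player $i$ reads the positions $[d]$ in a linear order of her own, from the most to the least significant. Let $D_i(j)$ be the set of positions that she reads before $j$. She reads \emph{forwards} if $D_i(j)=\{1,\dots,j-1\}$ for all $j$, and \emph{backwards} if $D_i(j)=\{j+1,\dots,d\}$ for all $j$. Player $1$ always reads backwards.

For each $j\in[d]$, let $\xi_j$ be a table with entries in $\{0,\dots,B-1\}$, indexed by the values of the digits $(x^i_l: i\in[n],\ l\in D_i(j))$. Write $\xi_j(x)$ for the entry selected by a profile $x$. Define digits and carries by
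\[
g_j(x)=\Big(\sum_{i=1}^nx^i_j+\xi_j(x)\Big)\bmod B,\qquad
c^i_j(x)=\begin{cases}1&\text{if }g_j(x)<x^i_j,\\0&\text{otherwise.}\end{cases}
\]
The outcome $g(x)$ is the list of all these digits and carries. It lies in
\[
\Omega=\{0,\dots,B-1\}^d\times\{0,1\}^{n\times d}.
\]
We write $a_j$ and $c^i_j(a)$ for the digits and carries of $a\in\Omega$. Fix $m>|\Omega|=2^{nd}r$ and regard $\Omega$ as a subset of $[m]$.

\begin{example}
For $n=d=2$, with player $2$ reading forwards, the digits are
\[
g_1\equiv x^1_1+x^2_1+\xi_1(x^1_2),\qquad g_2\equiv x^1_2+x^2_2+\xi_2(x^2_1)\pmod B.
\]
The digit of the outcome that matters most to one player is masked by a table that only the other player consults.
\end{example}

Let $\rho_i:X_0\to\{0,\dots,r-1\}$ be the lexicographic rank in the reading order of player $i$. Let $\pi_i:\Omega\to\{0,\dots,|\Omega|-1\}$ be a bijection that ranks outcomes lexicographically, in the same reading order, by the numbers $a_j+Bc^i_j(a)$. Ties are broken arbitrarily. Define type matrices by
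\[
V^i_{y,a}=\rho_i(y)\,\pi_i(a)\quad(a\in\Omega),\qquad V^i_{y,a}=0\quad(a\notin\Omega).
\]
They do not depend on the tables.

\begin{lemma}\label{lem:gic}
For every choice of the tables, $g$ is strictly IC on the type space with matrices $V^1,\dots,V^n$.
\end{lemma}

\begin{proof}
The carries are defined so that
\[
g_j(x)+Bc^i_j(x)=x^i_j+\Big[\Big(\sum_{i'\ne i}x^{i'}_j+\xi_j(x)\Big)\bmod B\Big].
\]
For fixed $x^{-i}$, the bracket depends only on the digits that player $i$ reads before $j$. If she raises her type, then at the first position where it changes the left side increases, and at all earlier positions it is unchanged. So $\pi_i(g(x))$ is strictly increasing in $\rho_i(x^i)$. Apply Lemma \ref{lem:monotone} on $\Omega$, and give the other outcomes prohibitive prices.
\end{proof}

Now fix a set $F\subseteq[n]$ of \emph{pinned} players.

\begin{definition}
A \emph{score} is a function of $x\in X_0^n$ and $a\in\Omega$, given in the form
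\[
U_a(x)=\gamma_a+\sum_{i\in F}\alpha_iV^i_{x^i,a}+\sum_{i\notin F}S^i_{x^i,a},
\]
where $\alpha_i>0$ and the numbers $\gamma_a$ and $S^i_{y,a}$ are arbitrary. Its \emph{tolerance} is $\tau=\frac12\max_{i\in F}\alpha_i$, with $\tau=0$ if $F=\emptyset$. For $A\subseteq\Omega$, the set of \emph{winners} in $A$ is
\[
H_A(x)=\{a\in A:\ U_a(x)+\tau>U_b(x)\text{ for all }b\in A\setminus\{a\}\}.
\]
\end{definition}

Deleting other outcomes does not hurt a winner:
\begin{equation}\label{eqn:hereditary}
H_A(x)\cap A'\subseteq H_{A'}(x)\qquad\text{for }A'\subseteq A.
\end{equation}

Put $\delta_j=d$ if $1\notin F$. Otherwise put $\delta_j=\max_{i\notin F}|D_i(j)|$, where the empty maximum is $0$. Finally, set
\[
\Lambda=64(1+\ln m),\qquad \eps=3\Lambda B^3/r,\qquad K_j=4B\Lambda^j.
\]

\begin{proposition}\label{prop:core}
Let $1\le d'<d$, and suppose that
\begin{equation}\label{eqn:large}
\sum_{i=1}^n|D_i(j)|\ge d+\delta_j-2\qquad\text{for }1\le j\le d'.
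\end{equation}
Then the tables can be chosen so that every score satisfies
\[
\Pr_x\big[g(x)\in H_\Omega(x)\big]\le\Lambda^{d'+2}B^{3-d'}\,\frac mr.
\]
\end{proposition}

We will choose the tables one at a time. For $0\le j<d$, a \emph{$j$-cell} is a set of $B^{j+1}$ profiles obtained by varying $x^1_1,\dots,x^1_{j+1}$ and fixing all other digits of all players. The $j$-cells partition $X_0^n$. For a score, a set $A\subseteq\Omega$ and a $j$-cell $P$, let
\[
M_j(A,P)=\#\{(x,a):\ x\in P,\ a\in H_A(x),\ a_l=g_l(x)\text{ for }1\le l\le j\}.
\]
This number involves only the tables $\xi_1,\dots,\xi_j$. Each outcome $a$ occurs in at most $B$ of the pairs counted. Indeed, player $1$ reads backwards, so once $x^1_{j+1}$ is given, the equations $a_l=g_l(x)$ for $l=j,\dots,1$ determine $x^1_j,\dots,x^1_1$ in turn.

The statement to be proved by induction is
\begin{equation}\label{eqn:induction}
\Pr_P\big[M_j(A,P)\ge K_j\big]\le\eps|A|\qquad\text{for all }A\subseteq\Omega,
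\end{equation}
where $P$ is a random $j$-cell. Because it covers all subsets $A$, it also controls the much larger values of $M_j$.

\begin{lemma}\label{lem:sampling}
If a score satisfies \eqref{eqn:induction}, then for every $A\subseteq\Omega$,
\[
\E_P\Big[M_j(A,P)\,\mathbf 1\{M_j(A,P)\ge2K_j\}\Big]\le\frac{\Lambda K_j\,\eps|A|}{16}.
\]
\end{lemma}

\begin{proof}
Write $K=K_j$ and let $\lambda\ge2K$. Form $A'\subseteq A$ by keeping each outcome independently with probability $2K/\lambda$. Fix $P$ with $M_j(A,P)\ge\lambda$, and let $Z$ be the number of pairs counted by $M_j(A,P)$ whose outcome is kept. By \eqref{eqn:hereditary}, $M_j(A',P)\ge Z$.

The mean $\mu$ of $Z$ is at least $2K\ge8B$. Its variance is at most $B\mu$, since each outcome contributes at most $B$. By Chebyshev's inequality, $\Pr[Z<\mu/2]\le4B/\mu\le1/2$. So $M_j(A',P)\ge K$ with probability at least $1/2$. Averaging over $P$ and applying \eqref{eqn:induction} to $A'$ gives
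\[
\Pr_P[M_j(A,P)\ge\lambda]\le2\eps\,\E|A'|=\frac{4K\eps|A|}{\lambda}.
\]
Since $M_j(A,P)\le Bm\le2Km$, the expectation in the lemma equals
\[
2K\Pr_P[M_j(A,P)\ge2K]+\int_{2K}^{2Km}\Pr_P[M_j(A,P)\ge\lambda]\,d\lambda.
\]
This is at most $4K\eps|A|(1+\ln m)=\Lambda K\eps|A|/16$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
We show by induction on $j\le d'$ that $\xi_1,\dots,\xi_j$ can be chosen so that \eqref{eqn:induction} holds for every score.

\emph{Step 1: the case $j=0$.} If $F=\emptyset$, each profile has at most one winner, so $M_0\le B<K_0$. Otherwise take $i\in F$ with $\alpha_i=2\tau$. Let $x,x'$ differ only in the type of player $i$, with $\rho_i(x^i)<\rho_i(x'^i)$. For distinct $a\in H_A(x)$ and $b\in H_A(x')$, adding the two defining inequalities gives
\[
\alpha_i\big(\rho_i(x'^i)-\rho_i(x^i)\big)\big(\pi_i(a)-\pi_i(b)\big)<2\tau=\alpha_i.
\]
Hence $\pi_i(a)<\pi_i(b)$. Among the $r$ profiles with a given $x^{-i}$, those with two or more winners therefore have distinct $\pi_i$-least winners. So at most an $|A|/r$ fraction of all profiles have two or more winners. A $0$-cell with $M_0\ge K_0$ contains such a profile, so the fraction of these cells is at most $B|A|/r\le\eps|A|$.

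\emph{Step 2: one score and a random table.} Let $j\ge1$, and suppose $\xi_1,\dots,\xi_{j-1}$ have been chosen. Draw the entries of $\xi_j$ independently and uniformly. Fix a score and a set $A$ of size $k\ge1$. For a $j$-cell $P$, let $\beta(P)$ be the probability that $M_j(A,P)\ge K_j$. We claim that
\begin{equation}\label{eqn:beta}
\E_P\,\beta(P)\le\eps k/4.
\end{equation}

Split $P$ into $(j-1)$-cells $P_0,\dots,P_{B-1}$ according to the digit $x^1_{j+1}$. All profiles of $P_u$ select the same entry of $\xi_j$, and different $u$ give different entries. A pair $(x,a)$ counted by $M_{j-1}(A,P_u)$ satisfies $a_j=g_j(x)$ for exactly one value of that entry. So $M_j(A,P)=\sum_uY_u$, where the $Y_u$ are independent and
\[
0\le Y_u\le M_{j-1}(A,P_u),\qquad \E Y_u=M_{j-1}(A,P_u)/B.
\]

Write $K=K_{j-1}$, so that $K_j=\Lambda K$. Call $u$ \emph{light} if $M_{j-1}(A,P_u)<2K$, and \emph{heavy} otherwise. If $M_j(A,P)\ge\Lambda K$, then the light terms or the heavy terms sum to at least $\Lambda K/2$.

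For light $u$, the variables $Y_u/(2K)$ lie in $[0,1]$ and have total mean at most $1$. By \eqref{eqn:chernoff}, the first event has probability at most $2^{2-\Lambda/4}\le1/(8m)\le\eps k/8$. By Markov's inequality, the second has probability at most
\[
\frac{2}{\Lambda K}\cdot\frac1B\sum_{u\text{ heavy}}M_{j-1}(A,P_u).
\]
By Lemma \ref{lem:sampling} at level $j-1$, the average of this over $P$ is at most $\eps k/8$. This proves \eqref{eqn:beta}.

\emph{Step 3: all scores at once.} A \emph{slice} is a set of profiles obtained by fixing the digits $x^i_l$ with $i\ge2$ and $l\notin D_i(j)$. The slices partition $X_0^n$, and there are at most $m^4$ of them. By \eqref{eqn:large}, each is a union of
\[
N_j=B^{\sum_i|D_i(j)|-1}\ge rB^{\delta_j-3}
\]
$j$-cells. Different $j$-cells in one slice select disjoint sets of entries of $\xi_j$, so the events $M_j(A,P)\ge K_j$ are independent within a slice. These events depend on the score only through the restriction of $H_A$ to the slice.

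That restriction is determined by which of the expressions $U_a(x)-U_b(x)+\tau$ are positive, for $x$ in the slice and distinct $a,b\in A$. There are fewer than $m^6$ such expressions. They are linear forms in $\tau$, the $\alpha_i$, the $\gamma_a$ with $a\in A$, and the entries $S^i_{y,a}$ with $a\in A$ and $y$ occurring in the slice. A player outside $F$ has at most $B^{\delta_j}$ types in a slice. So the number of variables is at most $5+k+4kB^{\delta_j}\le10kB^{\delta_j}$. By Lemma \ref{lem:patterns}, the number of triples consisting of a set $A$ of size $k$, a slice and a restriction of $H_A$ is at most
\[
m^k\cdot m^4\cdot m^{60kB^{\delta_j}}\le m^{65kB^{\delta_j}}.
\]

For each triple, apply \eqref{eqn:chernoff} to the number of cells in the slice with $M_j(A,P)\ge K_j$, taking
\[
\sigma=\eps kN_j/2\ge96kB^{\delta_j}\ln m\ge66kB^{\delta_j}\log_2m.
\]
The total failure probability is at most $\sum_{k\ge1}m^{-k}<1$. Fix a table $\xi_j$ for which no failure occurs. Summing over the slices and using \eqref{eqn:beta}, we obtain for every score and every nonempty $A$
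\[
\Pr_P[M_j(A,P)\ge K_j]\le2\,\E_P\,\beta(P)+\eps|A|/2\le\eps|A|.
\]
The case $A=\emptyset$ is trivial, so the induction is complete.

\emph{Step 4: conclusion.} Choose the remaining tables arbitrarily. If $g(x)\in H_\Omega(x)$, then $(x,g(x))$ is counted by $M_{d'}(\Omega,P)$ for the $d'$-cell $P$ containing $x$. By Lemma \ref{lem:sampling},
\begin{align*}
\Pr_x[g(x)\in H_\Omega(x)]&\le\frac{K_{d'}\,(2+\Lambda\eps m/16)}{B^{d'+1}}\\
&=\Lambda^{d'}B^{-d'}\Big(8+\frac{3\Lambda^2B^3m}{4r}\Big)\le\Lambda^{d'+2}B^{3-d'}\,\frac mr.\qedhere
\end{align*}
\end{proof}

\section{Proofs}\label{sec:proofs}

For Theorems \ref{thm:main} and \ref{thm:three}, we apply Section \ref{sec:multi} with
\[
s=\Big\lceil\sqrt{\ln m/\ln\ln m}\,\Big\rceil,\qquad d=3s+1,\qquad B=\lfloor m^{1/d}/17\rfloor.
\]
For large $m$ we have $B\ge2$, $|\Omega|\le(16B)^d<m$ and $m/r\le18^d$. Each of $B$, $18^d$ and $\Lambda^d$ is at most $\exp(O(\sqrt{\ln m\ln\ln m}))$. Since $B^{-d'}=r^{-d'/d}$, the bound in Proposition \ref{prop:core} is at most
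\begin{equation}\label{eqn:bound}
\exp\big(O(\sqrt{\ln m\ln\ln m})\big)\cdot
\begin{cases}m^{-1}&\text{if }d'=d-1,\\ m^{-2/3}&\text{if }d'=2s+1.\end{cases}
\end{equation}

It suffices to prove each case of Theorem \ref{thm:main} for the smallest $n$. Further players can be given a single type each, and their contribution to \eqref{eqn:am} is absorbed into $\gamma$. Also, $\IC(\calS)=\IC(\calT)$ implies $\IC(\calS^i)=\IC(\calT^i)$ for every $i$, as one sees from the outcome functions that depend only on player $i$.

\subsection{Proof of Theorem \ref{thm:main}(i) and (ii)}

Let every player other than player $1$ read forwards, and take $d'=d-1$.
\begin{itemize}
\item In case (i), take $n=3$ and $F=\{1\}$. Then $\sum_i|D_i(j)|=d+j-2$ and $\delta_j=j-1$.
\item In case (ii), take $n=2$ and $F=\{1,2\}$. Then $\sum_i|D_i(j)|=d-1$ and $\delta_j=0$.
\end{itemize}
In both cases \eqref{eqn:large} holds. Let $g$ be given by Proposition \ref{prop:core}. We extend it to an outcome function $\hat g$ on a larger type space $\calT$.

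Choose an outcome $\star\in[m]\setminus\Omega$. A player $i\notin F$ keeps the matrix $V^i$. For $i\in F$, take the ruler for $(\Omega,\pi_i^{-1}(0),m^2)$, with its scale $N$, and give player $i$ two kinds of types:
\begin{itemize}
\item $\kappa$ \emph{ordinary} copies of each row of $NV^i$;
\item one \emph{auxiliary} type for each vector $t$ in the ruler, with values $t$ on $\Omega$, value $W$ at $\star$, and value $0$ elsewhere.
\end{itemize}
Choose $\kappa$ so large that at most a $1/m$ fraction of the profiles contain an auxiliary type. On these profiles put $\hat g=\star$. On all others, let $\hat g$ be the value of $g$ at the underlying profile in $X_0^n$.

For large $W$, the function $\hat g$ is strictly IC. If an opponent of player $i$ has an auxiliary type, the outcome does not depend on her report. Otherwise use the prices from Lemma \ref{lem:gic}. For $i\in F$, multiply them by $N$ and change the price of $\star$ to $W/2$. Only finitely many price vectors occur. So when $W$ is large, the ordinary types keep their unique choices and the auxiliary types strictly prefer $\star$.

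Now let $h$ be an affine maximizer on a type space $\calS$ such that $S^i$ respects $T^i$ for all $i\in F$. By Lemma \ref{lem:respect}, this includes every $\calS$ allowed in the theorem. Absorb the weights of $h$ into the matrices $S^i$. For $i\in F$, the rows of $T^i$ restricted to $\Omega$ form the ruler, so Proposition \ref{prop:ruler} applies. Let $\alpha_i$ be the constant it provides.

For each $i\in F$, fix one of the $\kappa$ copies of $NV^i$. This identifies a set of ordinary profiles with $X_0^n$. On this set, and for $a\in\Omega$, the quantity maximized by $h$ is the sum of a score $U_a(x)$ with weights $\alpha_i$, a term independent of $a$, and an error of absolute value at most
\[
\sum_{i\in F}\alpha_i/10\le2\tau/5.
\]
If $h(x)=g(x)$, it follows that $U_{g(x)}(x)\ge U_b(x)-4\tau/5$ for all $b\in\Omega$. As $\tau>0$, this gives $g(x)\in H_\Omega(x)$. Averaging over the copies, we find that $\agr(\hat g,h)$ is at most $1/m$ plus the bound of Proposition \ref{prop:core}. By \eqref{eqn:bound}, this is the required estimate.

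Finally, let $\calT'$ be sufficiently close to $\calT$. Then $\hat g$ is strictly IC on $\calT'$, and each $T'^i$ respects $T^i$. Any matrix that respects $T'^i$ then respects $T^i$, so the estimate also holds for $\calT'$. \qed

\begin{remark}\label{rem:size}
The rulers make these type spaces exponentially large in $m$. They are not needed under the constraints $\calS^1=\calT^1$ in (i) and $\calS=\calT$ in (ii). In those cases Proposition \ref{prop:core} applies directly to the matrices $V^i$, and each player has fewer than $m$ types, all on one line.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}(iii)}

Take $n=4$, $F=\emptyset$ and $d'=d-1$. Let players $1$ and $2$ read backwards, and players $3$ and $4$ forwards. Then $\sum_i|D_i(j)|=2d-2$ and $\delta_j=d$, so \eqref{eqn:large} holds. Let $\calT$ have the matrices $V^i$, and let $g$ be given by Proposition \ref{prop:core}. By Lemma \ref{lem:gic}, $g$ is strictly IC on $\calT$, and hence on all nearby type spaces.

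Let $h$ be a strict affine maximizer on any $\calS$. The quantity it maximizes, restricted to $\Omega$, is a score with $\tau=0$. Since its maximizers are unique, $h(x)=g(x)$ implies $g(x)\in H_\Omega(x)$. The result follows from \eqref{eqn:bound}. \qed

\subsection{Proof of Theorem \ref{thm:three}}

Take $n=3$, $F=\emptyset$ and $d'=2s+1$. All three players first read the $s$ positions $d,d-1,\dots,2s+2$. For a remaining position $j$, write $l=2s+1-j\in\{0,\dots,2s\}$. Among the remaining positions, let the three players give $j$ the ranks
\[
(l,\ l+s,\ 2s-2l)\quad\text{if }l\le s,\qquad (l,\ l-s-1,\ 4s+1-2l)\quad\text{if }l>s.
\]
Each coordinate runs through $\{0,\dots,2s\}$, so these are reading orders, and player $1$ reads backwards. The three ranks always sum to $3s$. Thus $\sum_i|D_i(j)|=6s=2d-2$ for $j\le d'$, and \eqref{eqn:large} holds. Conclude as in the previous proof, using the second case of \eqref{eqn:bound}. \qed

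\subsection{Proof of Theorem \ref{thm:ordered}(i)}

Put $\ell=\lceil(2nm)^{1/(n-1)}\rceil$ and $q=\ell^{n-2}$. It suffices to achieve agreement $1/(2q)$. If $q>m$, a constant function does so. Assume $q\le m$. By Lemma \ref{lem:monotone}, $g$ is nondecreasing in each coordinate.

For each $i\ge3$, cut $X^i$ into at most $\ell$ intervals, each with at most $\lceil|X^i|/\ell\rceil$ elements. Write $\bar y$ for the least element of the interval containing $y$. Every nondecreasing $f:X^i\to[m]$ satisfies
\[
\sum_{y\in X^i}\big(f(y)-f(\bar y)\big)\le\big(\lceil|X^i|/\ell\rceil-1\big)\,m\le|X^i|\,m/\ell.
\]
Let $\bar x=(x^1,x^2,\bar x^3,\dots,\bar x^n)$. Rounding one coordinate at a time gives $\E_x[g(x)-g(\bar x)]\le nm/\ell\le q/2$. By Markov's inequality, at least half of the profiles satisfy
\begin{equation}\label{eqn:close}
0\le g(x)-g(\bar x)<q.
\end{equation}

A \emph{block} is a choice of one interval for each player $i\ge3$. Label the blocks by distinct residues $b$ modulo $q$. For a residue $\theta$, the sets
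\[
A_b=\{a\in[m]:a\equiv b+\theta\pmod q\}
\]
are disjoint and nonempty. For a profile $x$ in block $b$, let $h(x)$ be the least element of $A_b$ that is at least $g(\bar x)$, or $\max A_b$ if there is none. If \eqref{eqn:close} holds and $g(x)\in A_b$, then $h(x)=g(x)$. For each $x$, exactly one $\theta$ gives $g(x)\in A_b$. So some $\theta$ gives $\agr(g,h)\ge1/(2q)$.

It remains to realize $h$, which we do by applying Example \ref{exa:LT} in each block. Given $b$ and $x^2$, the function $h$ depends only on $x^1$ and is nondecreasing. Lemma \ref{lem:monotone} gives prices $p(b,x^2)$ that support it strictly. Put $S^1=T^1$ and $S^2_{x^2,a}=-p_a(b,x^2)$ for $a\in A_b$, and set the other entries of $S^2$ to $0$. For $i\ge3$, put $S^i_{y,a}=0$ if $a\in A_b$ for a block $b$ whose interval for player $i$ contains $y$. Put $S^i_{y,a}=-W$ otherwise. For large $W$, only outcomes in $A_b$ can maximize $\sum_iS^i_{x^i,a}$ at a profile in block $b$, and among them $h(x)$ is the unique maximizer. \qed

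\subsection{Proof of Theorem \ref{thm:ordered}(ii)}

We use the construction of Section \ref{sec:multi} with all players reading forwards, including player $1$, and without reduction modulo $B$. Put $d=\lceil\sqrt{\ln m}\,\rceil$ and $B=\lfloor m^{1/d}/(n+1)\rfloor$. For large $m$ we have $B\ge2$ and $B^d\ge m/(n+2)^d$. Identify $\Omega=\{0,\dots,(n+1)B-1\}^d$, ordered lexicographically, with an initial segment of $[m]$. Give every player the index set $\{0,\dots,B-1\}^d$, with lexicographic rank $\rho$, and the matrix $T^i_{y,a}=\rho(y)\,a$. This type space is ordered. Define
\[
g_j(x)=\sum_{i=1}^nx^i_j+\xi_j(x),
\]
where $\xi_j(x)\in\{0,\dots,B-1\}$ depends on the first $j-1$ digits of all players. Then $g=(g_1,\dots,g_d)$ is increasing in each coordinate, so it is strictly IC by Lemma \ref{lem:monotone}.

For a strict affine maximizer $h$, let $\eta_j(h)$ be the fraction of profiles at which $h(x)$ lies in $\Omega$ and shares its first $j$ digits with $g(x)$. Put $\Gamma=(n+2)^2\log_2m$. We choose the tables in turn so that every $h$ satisfies
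\begin{equation}\label{eqn:recursion}
\eta_j(h)\le\frac2B\,\eta_{j-1}(h)+\Gamma mB^{-(n-1)(j-1)}.
\end{equation}

Given $\xi_1,\dots,\xi_{j-1}$, draw $\xi_j$ uniformly at random. Here a slice is obtained by fixing the digits in positions $j,\dots,d$ of all players. Its $B^{n(j-1)}$ profiles select distinct entries of $\xi_j$. So those counted by $\eta_{j-1}(h)$ are counted by $\eta_j(h)$ independently, each with probability at most $1/B$.

After absorbing $\alpha$ and $\gamma$ into the types, the restriction of $h$ to a slice is determined by fewer than $m^{n+2}$ linear forms in $nmB^{j-1}$ variables. There are at most $m^n$ slices. By Lemma \ref{lem:patterns}, there are fewer than $2^\sigma$ pairs of a slice and a restriction, where $\sigma=\Gamma mB^{j-1}$. Applying \eqref{eqn:chernoff} to each pair and summing over the slices gives a table $\xi_j$ for which \eqref{eqn:recursion} holds.

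Let $j_0$ be the least integer with $B^{j_0}\ge m^{1/(n-1)}$. We claim that $\eta_j(h)\le3^j\Gamma B^{j_0+1-j}$ for $0\le j\le d$. This is trivial for $j\le j_0$. For $j>j_0$, the last term in \eqref{eqn:recursion} is at most $\Gamma B^{j_0+1-j}$, and the claim follows by induction. Therefore
\[
\agr(g,h)=\eta_d(h)\le3^d\,\Gamma\,B^{2}\,m^{\frac1{n-1}}\,\frac{(n+2)^d}{m}\le m^{-\frac{n-2}{n-1}}\exp\big(C_n\sqrt{\ln m}\,\big)
\]
for a suitable $C_n$. \qed

\section{Summary}\label{sec:summary}

The theorem of Lin and Tran gives agreement $1$ for two players when the types of one of them are kept. If a third player is added, or if the IC outcome functions of both players must be kept, the best guarantee falls to $m^{-1+o(1)}$. The same happens for four players and strict affine maximizers on arbitrary type spaces. When the given type space is ordered, strict affine maximizers keep an advantage of $m^{1/(n-1)+o(1)}$ over the guarantee of a constant.

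Three questions remain. First, for three players and strict affine maximizers on arbitrary type spaces, the best guarantee lies between $m^{-1}$ and $m^{-2/3+o(1)}$, and we do not know its exponent. Second, we do not know whether the factor $\exp(C\sqrt{\ln m\ln\ln m})$ in Theorem \ref{thm:main} can be replaced by a constant. Third, our tables are chosen at random, and it would be interesting to have explicit outcome functions with the same bounds.

\end{document}
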